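# A Shorter Proof of the Advantages of Active Over-Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mo, Scott and Downey showed that a union of boxes becomes easier to learn when each label names the box that contains the instance. The one difficult step in their argument, the hardness of fitting a union of rectangles to labeled points in the plane, is cited from the literature. We prove this step by a short reduction that uses no edge gadgets. The negative points form a fixed grid, each edge of a graph becomes one positive point, and a single count determines the optimum. With standard arguments for the remaining steps, this proves all five of their propositions. The only outside result needed is the NP-completeness of Vertex Cover.

## 1 Introduction

A broad category is often a union of simpler ones. An annotator who is asked whether a picture shows a vehicle can usually also say whether it shows a bus or a bicycle. Mo, Scott and Downey [1] use the term *active over-labeling* for requesting the finer answer when only the broad category is to be predicted. They establish its advantages in five propositions, which together we take as their main theorem.

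Four of these propositions have elementary proofs. The remaining one states that, without fine labels, unions of $k$ boxes cannot be properly learned in polynomial time unless RP = NP. Its proof in [1] applies already in the plane, and it rests on Masek's hardness theorem for rectangle covering [2]. The simplest earlier proof we know of the required planar hardness is due to Cardinal, Dallant and Iacono [3]. It builds a gadget for every edge of a graph and then normalizes an arbitrary cover by exchanging boxes.

Our contribution is Lemma 1 below, which needs neither the edge gadgets nor the exchanges. The rest of the proof uses standard ideas, written out so that no geometric hardness theorem or VC-dimension bound is assumed.

Section 2 states the theorem and explains the idea of the reduction. Section 3 contains the proofs. Section 4 compares the reduction with that of [3], Section 5 covers related work, and Section 6 concludes.

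## 2 Problem Definition

A *box* is a product of $d$ closed intervals, any of which may be a single point. A *$k$-union* is a union of at most $k$ boxes. The target is a $k$-union $c=\bigcup_i B_i$, and a learner is *proper* if its hypotheses are also $k$-unions, given as lists of boxes.

The *coarse label* of $x$ says whether $x\in c$. Under over-labeling, each $B_i$ is a separate subconcept, and the *fine label* of $x$ says which of the $B_i$ contain $x$. A hypothesis is *consistent* with a set of points if it gives each of them its correct coarse label.

There are three learning settings.

- **PAC learning** [5]. The learner receives labeled instances drawn independently from an unknown distribution. With probability at least $1-\delta$, it must output a hypothesis of error at most $\epsilon$. Its running time must be polynomial in $k$, $d$, $1/\epsilon$, $1/\delta$ and the size of an instance.
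- **The disjoint $k$-intervals problem.** The target consists of $k$ disjoint intervals, and the learner sees a pool $U\subset\mathbb R$ of $m$ points. The pool meets every interval and every gap between consecutive intervals. One point of each interval is labeled for free. The learner purchases further labels and must output a hypothesis consistent with all of $U$.
- **Exact learning** [6]. The domain is $\{0,\dots,t-1\}^d$ with $t\ge2$. A membership query (MQ) returns the label of any chosen point. An equivalence query (EQ) either confirms that a hypothesis equals $c$ or returns a point where they differ.

**Theorem** (Propositions 1–5 of [1]).

1. *For every fixed $d\ge2$, $k$-unions in $\mathbb R^d$ are not properly PAC-learnable from coarse labels unless RP = NP.*
2. *From fine labels they are properly PAC-learnable, even when $d$ varies.*
3. *For each $k\ge2$, the disjoint $k$-intervals problem needs $\Omega(m)$ coarse labels in the worst case.*
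4. *The same problem can be solved with $O(k\log m)$ fine labels.*
5. *With fine labels, $k$-unions in $\{0,\dots,t-1\}^d$ are properly and exactly learnable in polynomial time from $O(k)$ EQs and $O(kd\log t)$ MQs.*

The condition $k\ge2$ in part 3 is implicit in [1]. It is necessary, since the two kinds of label coincide when $k=1$.

Write $\tau(G)$ for the least size of a *vertex cover* of a graph $G$, that is, a set of vertices meeting every edge. We use Karp's theorem [4]: given $G$ and $s$, it is NP-complete to decide whether $\tau(G)\le s$.

### 2.1 Intuition

Put a negative point in the center of every cell of a grid. A box with corners on the grid can now only run along a row or a column. Removing the negative point from an isolated cell makes one more box available, namely that cell.

We give each vertex one such cell on the diagonal and make two opposite corners of it positive. These corners can be covered by one box, the cell, or by two, a column and a row. Each edge is a positive point where the column of one endpoint crosses the row of the other. Paying for the second box therefore amounts to putting the vertex into a vertex cover.

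```
5   .   .   +   .   .   +
      -   -   -   -   Q
4   .   .   .   .   +   .
      -   -   -   -   -
3   +   .   .   +   .   .
      -   -   Q   -   -
2   .   .   +   .   .   .
      -   -   -   -   -
1   .   +   .   .   .   .
      Q   -   -   -   -
0   +   .   .   .   .   .
    0   1   2   3   4   5
```

Figure 1: The sample for the path 0–2–4, with the empty cells marked Q. The vertex cover $\{2\}$ corresponds to the column $x=2$, the row $y=3$ and the two outer empty cells.

## 3 Theoretical Results

Proposition $i$ below gives part $i$ of the theorem.

### 3.1 PAC Learning with Active Over-labeling

#### 3.1.1 Computational Complexity

Let $G$ be a graph with $n\ge1$ vertices, named $0,2,\dots,2n-2$. Divide $[0,2n-1]^2$ into closed unit *cells*. A *row* or *column* is a full horizontal or vertical line of this grid. The cell of vertex $v$ is $Q_v=[v,v+1]^2$. These $n$ cells are pairwise disjoint, and each row or column meets exactly one of them.

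The sample $S_G$ consists of:

- the positive points $(v,v)$ and $(v+1,v+1)$, for each vertex $v$;
- the positive point $(u,v+1)$, for each edge $uv$ with $u<v$;
- a negative point at the center of each cell other than the $Q_v$.

**Lemma 1.** *The least number of boxes whose union is consistent with $S_G$ is $n+\tau(G)$.*

*Proof:* Given a vertex cover $C$, take the column $x=v$ and the row $y=v+1$ for each $v\in C$, and take $Q_v$ for each $v\notin C$. These $n+|C|$ boxes contain every positive point and no negative one.

Conversely, take a consistent union of $k$ boxes. Shrink each box to the bounding box of its positive points, discarding it if it has none. A resulting box of positive area is a union of cells without negative points. Since the $Q_v$ are pairwise disjoint, it is a single $Q_v$. Every other box lies in a row or column, and we extend it to that whole row or column. Each box now meets exactly one of the cells $Q_v$.

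Every $Q_v$ has positive corners, so it meets at least one box. Let $C$ be the set of vertices $v$ for which $Q_v$ meets at least two. Then $k\ge n+|C|$.

For an edge $uv$ with $u<v$, the point $(u,v+1)$ lies in no cell $Q_w$. So the column $x=u$ or the row $y=v+1$ is one of the boxes. That line contains just one of the two positive corners of $Q_u$ or $Q_v$, respectively, and the other corner needs a second box. Hence $u\in C$ or $v\in C$. Thus $C$ is a vertex cover, and $k\ge n+\tau(G)$. □

The lemma also holds if boxes must have nonempty interior, since the boxes in its first paragraph can be thickened by $1/4$. It holds in $\mathbb R^d$ after appending zero coordinates, since a box meets the coordinate plane in a planar box or not at all.

We pass from consistency to learning by the usual argument of Pitt and Valiant [7].

**Proposition 1.** *Fix $d\ge2$. If $k$-unions in $\mathbb R^d$ are properly PAC-learnable from coarse labels, then RP = NP.*

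*Proof:* Given $G$ and $s\le n$, put $k=n+s$. List the points of $S_G$, repeating some to bring the length up to the next power of two, $M$. Run the learner for its polynomial time bound on uniform draws from the list, with $\epsilon=1/(2M)$ and $\delta=1/3$. Accept if it outputs a $k$-union consistent with $S_G$.

If $\tau(G)>s$, Lemma 1 shows that we never accept. If $\tau(G)\le s$, it shows that the labels come from a $k$-union. With probability at least $2/3$ the output then has error below $1/M$, so it is consistent and we accept. Thus Vertex Cover is in RP. □

For fine labels, we apply the familiar tightest-fit argument for one rectangle [8] to each box.

**Proposition 2.** *From $m\ge(2kd/\epsilon)\ln(2kd/\delta)$ finely labeled examples, $k$-unions in $\mathbb R^d$ can be properly PAC-learned in time $O(kdm)$.*

*Proof:* For each $i$, form the bounding box of the examples in $B_i$, if there are any, and output the union $h$. Then $h\subseteq c$.

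Put $\eta=\epsilon/(2kd)$. Boxes $B_i$ of probability at most $\eta$ contribute at most $\eta$ each to the error. For every other $B_i$ and each of the $2d$ functions $\phi(x)=\pm x_j$, choose a quantile $a$ with

$$\Pr[x\in B_i,\ \phi(x)>a]\ \le\ \eta\ \le\ \Pr[x\in B_i,\ \phi(x)\ge a].$$

Except with probability at most $2kd(1-\eta)^m\le\delta$, the sample meets all the sets on the right. In that event, any point of $B_i$ missed by its bounding box lies in one of the corresponding $2d$ sets on the left. The total error is then at most $2kd\eta=\epsilon$. □

If the oracle names only one box for a point in several, by any fixed rule, the same proof applies with "$x$ is labeled $i$" in place of "$x\in B_i$."

#### 3.1.2 Label Complexity

The lower bound hides one exceptional point in the pool, a standard device in active learning [9].

**Proposition 3.** *Let $k\ge2$ and $m\ge2k$. The disjoint $k$-intervals problem requires at least $m-2k+1$ coarse labels in the worst case.*

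*Proof:* Let $U=\{1,\dots,m\}$ and $r=m-2k+4$. For each of the $N=m-2k+2$ *candidates* $z\in\{2,\dots,r-1\}$, define

$$c_z=[1,z-1]\ \cup\ [z+1,r]\ \cup\ \bigcup_{j=1}^{k-2}\{r+2j\}.$$

These are valid targets with the same free points, namely $1$ and $r+2j$ for $0\le j\le k-2$. On $U$ they differ only in which candidate is negative.

Answer '+' whenever a candidate is purchased, and give the common label elsewhere. After at most $N-2$ purchases, two candidates $z,z'$ remain unpurchased. Both $c_z$ and $c_{z'}$ agree with all the answers, and no hypothesis agrees with both on $U$. □

Randomization does not change the order of this bound. For fixed random choices, a learner limited to $q$ purchases gives the same output for every candidate left unpurchased in the run above. It therefore succeeds on at most $q+1$ of the targets. By averaging, success probability $2/3$ on every target requires $q\ge2N/3-1$.

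**Proposition 4.** *The disjoint $k$-intervals problem can be solved with at most $2k\lceil\log_2m\rceil$ fine labels.*

*Proof:* In the sorted pool, the points of the $i$th interval form a contiguous block containing a known point. One binary search on each side of that point finds the ends of the block. Output the $k$ intervals spanned by the blocks. □

These bounds recover the comparison in [1] for fixed $\delta$. On the coarse pool used there, of size $\Theta((k/\epsilon)\log(1/\epsilon))$, consistency costs $\Omega((k/\epsilon)\log(1/\epsilon))$ purchases. On a pool of the size given by Proposition 2 with $d=1$, it costs $O(k\log(k/\epsilon))$ fine purchases.

### 3.2 Exact Learning with Active Over-labeling

The last part uses the same binary search along each axis, as in [1].

**Proposition 5.** *With fine labels, $k$-unions in $\{0,\dots,t-1\}^d$ can be properly and exactly learned from at most $k+1$ EQs and $k(1+2d\lceil\log_2t\rceil)$ MQs, in time polynomial in $k$, $d$ and $\log t$.*

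*Proof:* Let $h$ be the union of the target boxes found so far, initially empty, and submit $h$ as an EQ. Since $h\subseteq c$, any counterexample $x$ lies in $c\setminus h$. One MQ names a box $B_i$ containing $x$, and this box has not yet been found.

Each of the $d$ axis-parallel lines through $x$ meets $B_i$ in a contiguous block containing $x$. Two binary searches per line find the ends of these blocks, which determine $B_i$. Add $B_i$ to $h$ and repeat. After at most $k$ additions, the EQ succeeds. □

This completes the proof of the theorem.

## 4 Discussion

The closest proof to Lemma 1 is that of Theorem 9 in [3]. It also starts from Vertex Cover, and the idea of representing a chosen vertex by a long thin box is already there. For a graph with $n$ vertices and $e$ edges, the two reductions compare as follows.

| | Cardinal, Dallant and Iacono | Lemma 1 |
|---|---|---|
| Layout | $n$ vertex lanes, with $e$ edge lanes between consecutive ones | one square grid with a positive diagonal |
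| An edge | three positive points and several blocking points | one positive point |
| Negative points | placed in each edge gadget | depend only on $n$ |
| Available boxes | determined by inspecting the gadget | grid segments and the cells $Q_v$ |
| Extracting a vertex cover | exchanges, by cases on how a gadget's middle point is covered | the vertices whose cells meet at least two boxes |
| Optimum | $e+\tau(G)$ | $n+\tau(G)$ |

The saving comes from letting one uniform grid of negative points restrict all boxes at once. The price is a sample of $\Theta(n^2)$ points instead of $O(e)$, which does not matter for Proposition 1. The reduction in [3] also treats half-strips and points in general position, which the theorem does not require.

## 5 Related Work

The model and the theorem are due to Mo, Scott and Downey [1]. The bounding-box learner and the use of binary search follow their paper, and we claim no new ideas for Propositions 2–5. For contrast with Proposition 5, they quote a hardness result of Bshouty and Burroughs [10] on proper exact learning. That result is not among their propositions, and we neither use nor reprove it.

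In computational geometry, the planar consistency problem is called Boxes Class Cover. Bereg et al. [11] proved it NP-hard by reduction from covering a rectilinear polygon with rectangles, whose hardness is established in [2, 12]. Hardness of approximation appears in [13] and [3]. Herrera and Pérez-Lantero [14] recently proved W[1]-completeness in the parameter $k$ by a much longer construction.

When the dimension may grow, hardness already follows from the short reduction of Pitt and Valiant [7] for $k$-term DNF, even with $k$ fixed. That argument gives nothing in fixed dimension, so it does not recover the planar conclusion of [1].

Two combinatorial ideas behind Lemma 1 are classical. One is the view of grid points as edges between rows and columns. The other is that splitting a vertex into a three-vertex path, here column–cell–row, raises the vertex cover number by one. This reverses the folding rule used by Chen, Kanj and Jia [15]. We have not seen their realization by a grid of negative points in earlier work.

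Finally, Black, Mazumdar, Saha and So [16] give tight query bounds for the related pool-based problem in which every label class is a box.

## 6 Conclusions

The advantages of over-labeling proved in [1] follow from Karp's theorem by elementary arguments. The only difficult ingredient, hardness in the plane, comes down to plotting the edges of a graph on a grid and counting the boxes that meet each vertex's cell.

Our hard targets contain rows and columns that cross, as the theorem permits. We leave open whether an equally short reduction exists when the target boxes must be pairwise disjoint.
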